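# Sharp High-Dimensional Consistency of KOO Methods in Multivariate Linear Regression Models with Covariance Structures of Small Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the knock-one-out (KOO) method, based on a general information criterion, for selecting $s$ true variables out of $k$ in a $p$-variate regression with $n$ observations. The covariance structure may be any block-diagonal model that contains the true covariance matrix and whose blocks range over cones. Let $h$ be the largest entropy dimension of a block and let $m=n-k$. We assume that $k\to\infty$, $\log k=o(p)$ and $(h+\log k)(m+p)=o(m^2)$. Under normality we determine asymptotically, for every design, both endpoints of the interval of consistent penalties. With a suitable penalty, noncentralities slightly above $2\sqrt p\,\{\sqrt{\log(k-s)}+\sqrt{\log s}\}$ suffice. For orthogonal designs no rule is consistent below this boundary, even if the covariance matrix is known. The requirements $h=o(m)$ and $p\log k=o(m^2)$ cannot be weakened to $O(\cdot)$. Under further growth conditions, the sufficient conditions extend, with a kurtosis factor, to errors generated by i.i.d. sub-Gaussian variables.

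*AMS subject classification:* primary 62H12; secondary 62J05.

*Key Words and Phrases:* Autoregressive structure, Consistency, Covariance structures, KOO methods, Metric entropy, Non-normality.

## 1. Introduction

Let $Y:n\times p$ contain $n$ observations of $p$ responses, and let $X=(x_1,\dots,x_k):n\times k$ be a nonrandom design matrix of rank $k<n$. Our model is

$$Y=X\Theta+E\Gamma',\qquad \Theta=(\theta_1,\dots,\theta_k)',\qquad \Sigma_*=\Gamma\Gamma', \tag{1.1}$$

where the entries of $E$ are i.i.d. with mean 0 and variance 1. The matrix $\Sigma_*$ is unknown but belongs to a given family $\mathcal C$, the covariance structure. We wish to recover the set $\boldsymbol j_*=\{j:\theta_j\ne0\}$ from $\boldsymbol\omega=\{1,\dots,k\}$. We write $s=|\boldsymbol j_*|$ and $m=n-k$.

For $\boldsymbol j\subset\boldsymbol\omega$, let $\widehat L_{\boldsymbol j}$ be the supremum of the normal likelihood when only the variables in $\boldsymbol j$ are used and $\Sigma$ ranges over $\mathcal C$. Up to a term common to all models, the general information criterion with penalty $d>0$ is

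$$\mathrm{GIC}_{\boldsymbol j}=-2\log\widehat L_{\boldsymbol j}+dp|\boldsymbol j|.$$

The KOO method selects

$$\widehat{\boldsymbol j}=\{j:T_j>0\},\qquad T_j=\mathrm{GIC}_{\boldsymbol\omega\setminus j}-\mathrm{GIC}_{\boldsymbol\omega}. \tag{1.2}$$

It is called consistent if $\Pr(\widehat{\boldsymbol j}=\boldsymbol j_*)\to1$. The strength of the $j$th variable is measured by the noncentrality $\delta_j^2=\theta_j'\Sigma_*^{-1}\theta_j/\{(X'X)^{-1}\}_{jj}$.

The method goes back to Zhao et al. (1986) and Nishii et al. (1988). For an unrestricted covariance matrix and $p+k<n$, it was studied by Oda and Yanagihara (2020, 2021) under normality, and by Bai et al. (2018, 2025) under finite fourth moments. The consistency result of Bai et al. (2025) for a fixed threshold needs $\delta_j^2$ of order at least $p$. Sakurai et al. (2025) gave a threshold free of unknown quantities. For $p>n$, Oda (2020) obtained consistency conditions for scalar-type and ridge-type $C_p$ criteria.

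For structured covariance matrices, Sakurai and Fujikoshi (2020) treated fixed $k$. The work closest to ours is Fujikoshi and Sakurai (2022), where $k\to\infty$. They considered independent responses with the same variance (ICSS), independent responses with different variances (ICSD), and the uniform structure (UCS). Their sufficient conditions assume normality, bounded $s$, $p/n\to c_1>0$, $k/n\to c_2<1-c_1$, a penalty of order $n^a$ with $0<a<1$, and $\delta_j^2$ of order $np$. They left open the autoregressive structure (AUTO) and non-normal errors.

In this paper one theorem replaces the separate calculations for particular structures. We allow any block-diagonal structure whose blocks range over cones of entropy dimension at most $h$, as defined in Section 2. No smoothness, eigenvalue bound or explicit estimator is required. Suppose that the errors are normal, $k\to\infty$, $\log k=o(p)$ and $(h+\log k)(m+p)=o(m^2)$. Then, for any fixed $\varepsilon>0$, the method is consistent when

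$$d=\frac nm\Big\{1+2(1+\varepsilon)\sqrt{\frac{\log k}{p}}\Big\},\qquad \min_{j\in\boldsymbol j_*}\delta_j^2\ge2\sqrt p\,\big\{(1+2\varepsilon)\sqrt{\log k}+\sqrt{\log s}\big\}. \tag{1.3}$$

Thus the required signal drops from order $np$ to order $\sqrt{p\log k}$, while $s$ may diverge and $p$ may exceed $n$. For orthogonal designs and $s\le k/2$, the constants in (1.3) are best possible as $\varepsilon\downarrow0$. For arbitrary designs we give conditions that are necessary and sufficient up to a negligible margin. The sufficient conditions also hold for sub-Gaussian errors, with a kurtosis factor and under further growth conditions. In the framework of Fujikoshi and Sakurai (2022), all these growth conditions hold for ICSS, ICSD, UCS and AUTO.

Section 2 defines the structures and collects three lemmas. Section 3 reduces consistency to an expansion of $T_j$, which is proved for normal errors in Section 4 and for non-normal errors in Section 5. Section 6 gives the consistency theorems and Section 7 shows their sharpness. Section 8 contains concluding remarks.

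## 2. Notations and Preliminaries

We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes constants that depend only on the constant $K$ in assumption A1 of Section 3.

The structures considered are

$$\mathcal C=\{\mathrm{diag}(\Sigma_1,\dots,\Sigma_L):\Sigma_b\in\mathcal C_b\}.$$

Here $\mathcal C_b$ is a set of $p_b\times p_b$ positive definite matrices that is closed under multiplication by positive scalars, and $\sum_bp_b=p$. The case $L=1$ is allowed. We take $\Gamma=\mathrm{diag}(\Gamma_1,\dots,\Gamma_L)$ and put

$$\mathcal K_b=\{\Gamma_b'\Sigma^{-1}\Gamma_b:\Sigma\in\mathcal C_b\},\qquad \mathcal D_b=\Big\{\frac{A-I}{\|A-I\|_F}:A\in\mathcal K_b,\ A\ne I\Big\}.$$

Since $\Sigma_*\in\mathcal C$, each $\mathcal K_b$ contains $I$.

The *entropy dimension* of a subset of a Euclidean unit ball is the least $q\ge1$ such that, for every $0<\epsilon\le1$, the set is covered by at most $(3/\epsilon)^q$ closed balls of radius $\epsilon$. Let $h_b$ be the entropy dimension of $\mathcal D_b$, and let $h=\max_bh_b$. Replacing $\mathcal C_b$ by its closure among the positive definite matrices changes neither $h_b$ nor the criterion, so we do this when minimizing.

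**Lemma 2.1.** *(1) If the inverses of the members of $\mathcal C_b$ lie in a linear space of dimension $q$, then $h_b\le q$. In particular, $h_b\le p_b^2$.*

*(2) Suppose that every member of $\mathcal C_b$ has the form $R(\phi)/g(\phi)$ with $\phi\in\mathbb R^q$, where $g$ and the entries of $R$ are polynomials of degree at most $r\ge1$. Then $h_b\le Cq\log(2rp_b)$.*

*Proof.* In case (1), $\mathcal D_b$ lies in a $q$-dimensional unit ball, whose covering number is at most $(1+2/\epsilon)^q$.

In case (2), put $M=g\,\Gamma_b'\,\mathrm{adj}(R)\Gamma_b-\det(R)I$. Its entries have degree at most $rp_b$, and every member of $\mathcal D_b$ equals $\pm M/\|M\|_F$ for some $\phi$. Consider the polynomials $M_{ii'}$ and $M_{ii'}^2-(l\epsilon/p_b)^2\|M\|_F^2$, $1\le l\le\lceil p_b/\epsilon\rceil$. There are at most $3p_b^3/\epsilon$ of them, and their signs determine $M/\|M\|_F$ to within $\epsilon$.

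By Warren's bound (Goldberg and Jerrum (1995, Corollary 2.1)), $N\ge q$ polynomials of degree at most $r'$ in $q$ variables have at most $(8er'N/q)^q$ sign vectors. Repeating polynomials if there are fewer than $q$, we obtain a cover of size $(Crp_b^4/\epsilon)^q$. □

Part (1) gives the following values.

| Structure | $\Sigma$ | $L$ | $h$ |
|---|---|---|---|
| ICSS | $\sigma^2I$ | $1$ | $1$ |
| ICSD | $\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$ | $p$ | $1$ |
| UCS | $\sigma^2\{(1-\rho)I+\rho\mathbf 1\mathbf 1'\}$ | $1$ | $\le2$ |
| AUTO | $\sigma^2(\rho^{\lvert i-i'\rvert})$ | $1$ | $\le3$ |

For AUTO, the inverse is tridiagonal and has at most three distinct nonzero entries, in fixed positions. Part (2) gives $h=O(r\log p)$ for moving averages of order $r$, $h=O(p\log p)$ for Toeplitz matrices, and $h=O(rp\log p)$ for $r$-factor models.

For $p_b\times p_b$ matrices define

$$c(A)=\mathrm{tr}A-\log|A|-p_b,\qquad F_b(S)=\inf_{A\in\mathcal K_b}\{\mathrm{tr}AS-\log|A|\},\qquad [M]_b=\sup_{D\in\mathcal D_b}|\mathrm{tr}DM|.$$

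Because $\mathcal K_b$ is a cone, $F_b(aS)=F_b(S)+p_b\log a$ for $a>0$. Writing $A=I+B$, we have the identity

$$\mathrm{tr}AS-\log|A|=\mathrm{tr}S+c(A)+\mathrm{tr}B(S-I). \tag{2.1}$$

**Lemma 2.2.** *(1) If $A=I+B$ is positive definite, then $\|B\|_F\le1+4c(A)$ and $\lambda_{\min}(A)\ge e^{-1-c(A)}$.*

*(2) If $w=[S-I]_b\le1/4$, then $F_b(S)$ is attained at some $\widehat A=I+\widehat B$, and*

$$\|\widehat B\|_F\le4w,\qquad \mathrm{tr}\widehat AS=p_b,\qquad 0\le\mathrm{tr}S-F_b(S)\le4w^2 .$$

*Proof.* Put $r=\|B\|_F$. Each eigenvalue $\lambda$ of $A$ satisfies $\lambda-1-\log\lambda\ge(\lambda-1)^2/\{2(1+r)\}$. Summing gives the standard inequality $c(A)\ge r^2/\{2(1+r)\}$. This inequality and $-1-\log\lambda\le c(A)$ prove (1).

If $A\in\mathcal K_b$ does at least as well as $I$, then (2.1) gives $r^2/\{2(1+r)\}\le c(A)\le rw$. Hence $r\le1$, and then $r\le4w$. By (1), such matrices form a compact set, so the infimum is attained. The last bound follows from (2.1). Minimizing over the multiples of $\widehat A$ gives $\mathrm{tr}\widehat AS=p_b$. □

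Affine-invariant bounds of this kind are familiar in covariance estimation; see, e.g., Franks et al. (2021).

Let $e$ have independent entries with mean 0, variance 1 and $\mathrm E\exp(e_i^2/K^2)\le2$. For a fixed matrix $M$, a fixed vector $v$ and $x>0$, each of the inequalities

$$|e'Me-\mathrm{tr}M|\le C(\|M\|_F\sqrt x+\|M\|x),\qquad |v'e|\le C\|v\|\sqrt x \tag{2.2}$$

fails with probability at most $2e^{-x}$. The first is the Hanson–Wright inequality (Rudelson and Vershynin (2013)). We make these bounds uniform by the usual chaining argument (cf. Dirksen (2015)).

**Lemma 2.3.** *Let $Z$ be a random linear function on a Euclidean space. Suppose that, for every unit vector $D$ and every $x>0$, $\Pr(|Z(D)|>a\sqrt x+a'x)\le2e^{-x}$. If $\mathcal T$ has entropy dimension at most $q$, then with probability at least $1-e^{-x}$,*

$$\sup_{D\in\mathcal T}|Z(D)|\le C\{a\sqrt{q+x}+a'(q+x)\}.$$

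*Proof.* Let $\pi_0(D)=0$. For $i\ge1$, let $\pi_i(D)$ be a centre nearest to $D$ in a minimal cover of radius $2^{-i}$. The increment $\pi_i(D)-\pi_{i-1}(D)$ has norm at most $3\cdot2^{-i}$ and takes at most $e^{4iq}$ values. Apply the hypothesis to each value with $x+6iq$ in place of $x$. The total failure probability is at most $\sum_{i\ge1}2e^{-x-2iq}\le e^{-x}$. Summing the increments proves the bound. □

We also use two facts about a 1-Lipschitz function of a standard normal vector. Its variance is at most 1, and it exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$ (Boucheron et al. (2013)).

## 3. Approach to Consistencies of KOO Methods

Let $P_{\boldsymbol j}$ be the projection onto the span of the columns of $X$ indexed by $\boldsymbol j$. As in Bai et al. (2025), write $P_{\boldsymbol\omega}-P_{\boldsymbol\omega\setminus j}=a_ja_j'$ with $\|a_j\|=1$. Put

$$S=\frac1mE'(I-P_{\boldsymbol\omega})E,\qquad \xi_j=E'a_j,\qquad \mu_j=(a_j'x_j)\Gamma^{-1}\theta_j,\qquad z_j=\mu_j+\xi_j .$$

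Then $\|\mu_j\|^2=\delta_j^2$. A subscript $b$ denotes the $b$th subvector or diagonal block.

After multiplication by $\Gamma^{-1}$ on the left and its transpose on the right, the residual matrices of the two models in (1.2) are $mS$ and $mS+z_jz_j'$. The scaling property of $F_b$ therefore gives

$$T_j=\frac nm(U_j-t),\qquad t=\frac{dpm}{n},\qquad U_j=\sum_bU_{jb}, \tag{3.1}$$

where

$$U_{jb}=m\{F_b(S_b+z_{jb}z_{jb}'/m)-F_b(S_b)\}.$$

These quantities are finite when $\max_b[S_b-I]_b\le1/4$. This event will have probability tending to one, and the rule may be defined arbitrarily outside it.

The population version of $U_j$ is

$$\Psi_j=\sum_b\Psi_{jb},\qquad \Psi_{jb}=\inf_{A\in\mathcal K_b}\{\mu_{jb}'A\mu_{jb}+m\,c(A)\}.$$

Minimizing over all positive definite $A$ gives a lower bound, and taking $A=I$ gives an upper bound:

$$m\log\Big(1+\frac{\|\mu_{jb}\|^2}m\Big)\le\Psi_{jb}\le\|\mu_{jb}\|^2,\qquad m\log\Big(1+\frac{\delta_j^2}m\Big)\le\Psi_j\le\delta_j^2. \tag{3.2}$$

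Put $\ell=\log k$ and $\Delta=\sqrt{p\ell}$. Our basic assumptions follow. The design, the structure and the parameters may all depend on $n$.

**A1:** Model (1.1) holds with $\Sigma_*\in\mathcal C$, $\Gamma$ block diagonal and $1\le s\le k-1$. The entries of $E$ satisfy $\mathrm E\exp(e_{11}^2/K^2)\le2$ for a fixed $K$.

**A2:** $k\to\infty$, $\ell=o(p)$ and $(h+\ell)(m+p)=o(m^2)$.

From now on, $o_p$ terms are uniform in $j$ and $b$. The abbreviation "w.h.p." means with probability tending to one, simultaneously for all $j$ and $b$. Our aim is the expansion

$$U_j=\|\xi_j\|^2+\Psi_j+o_p(\Psi_j+\Delta). \tag{3.3}$$

Put $u=2\log(kp)$, so that $kLe^{-u}\to0$. Assumption A2 implies $h+u+\Delta=o(m)$ and $\sqrt p+\ell=o(\Delta)$. Since $h_b\le\min(h,p_b^2)\le p_b\sqrt h$, it also implies

$$\kappa:=\sum_b\Big(1+\frac{p_b}m\Big)\frac{h_b}m\le\frac{p\sqrt h}m+\frac{ph}{m^2}=o(\sqrt p).$$

Define

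$$w_b=[S_b-I]_b,\qquad v_{jb}=[z_{jb}z_{jb}'-I]_b,\qquad y_{jb}=[\xi_{jb}\xi_{jb}'-I]_b+\frac{[\mu_{jb}\xi_{jb}']_b^2}{\|\mu_{jb}\|^2},$$

with $0/0=0$. Then $v_{jb}\le y_{jb}+2\|\mu_{jb}\|^2$.

For symmetric $D$, $m\,\mathrm{tr}DS_b$ is a quadratic form in the entries of $E$ with matrix $D\otimes(I-P_{\boldsymbol\omega})$. Likewise $\xi_{jb}'D\xi_{jb}$ has matrix $D\otimes a_ja_j'$, and $\xi_{jb}'D\mu_{jb}$ is a linear form. By (2.2) and Lemma 2.3, each of

$$w_b\le C\Big\{\sqrt{\frac{h_b+x}m}+\frac{h_b+x}m\Big\},\qquad y_{jb}\le C(h_b+x) \tag{3.4}$$

fails with probability at most $2e^{-x}$. In particular, $\mathrm Ew_b^2\le Ch_b/m$. Consequently

$$w_*:=\max_bw_b=o_p(1),\qquad \sum_b\Big(1+\frac{p_b}m\Big)w_b^2=o_p(\sqrt p),\qquad y_{jb}\le C(h_b+u)\ \text{ w.h.p.} \tag{3.5}$$

Fix a sufficiently small $\eta\in(0,1/12]$. The constants $C$ do not depend on $\eta$. We treat separately the blocks on which the signal is large and those on which it is small.

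**Lemma 3.1.** *Under A1 and A2, w.h.p. every pair $(j,b)$ with $\|\mu_{jb}\|^2>\eta m$ satisfies*

$$\big|U_{jb}-\|\xi_{jb}\|^2-\Psi_{jb}\big|\le C\eta\Psi_{jb}.$$

*Proof.* Drop the subscripts $j$ and $b$, except on $p_b$ and $h_b$. For $A=I+B\in\mathcal K$ put $J(A)=\mu'A\mu+mc(A)$. By (3.2), $J(A)\ge\Psi\ge\eta m/2$. Lemma 2.2(1) then gives

$$\|B\|_F+\|A\|\le CJ(A)/(\eta m). \tag{3.6}$$

By (2.1),

$$U-\|\xi\|^2=\inf_A\{J(A)+2\mu'A\xi+\xi'B\xi+m\,\mathrm{tr}B(S-I)\}+m\{\mathrm{tr}S-F(S)\}.$$

The last term lies in $[0,4mw^2]$, so it is $o_p(\Psi)$. By (3.5) and (3.6), uniformly in $A$,

$$|\xi'B\xi|+m|\mathrm{tr}B(S-I)|\le\|B\|_F(\sqrt{p_b}+y+mw)=o_p(J(A)).$$

It remains to show that $|\mu'A\xi|\le C\eta J(A)$ for all $A$, w.h.p.

First suppose that $J(A)\ge\eta^{-2}(m+p)$. By (2.2), $\|\xi\|^2\le C(m+p)$ w.h.p. Hence

$$2|\mu'A\xi|\le\eta\,\mu'A\mu+\eta^{-1}(\|\xi\|^2+\xi'B\xi)\le C\eta J(A).$$

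Otherwise $c(A)\le\Lambda:=\eta^{-2}(1+p/m)$. Every such $A$ has the form $I+rD$ with $D\in\mathcal D$ and $0\le r\le1+4\Lambda$. For $0<\epsilon\le1$, these matrices can therefore be split into at most $(C\Lambda/\epsilon)^{h_b+1}$ sets of diameter at most $\epsilon$. Since $\lambda_{\min}(A)\ge e^{-1-\Lambda}$, the map $A\mapsto A\mu/\|A\mu\|$ is $2e^{1+\Lambda}$-Lipschitz on them. Its image thus has entropy dimension at most $Ch\Lambda$, which is $o(m)$ by A2. Lemma 2.3 gives, w.h.p. and for all these $A$,

$$|\mu'A\xi|\le C\sqrt{h\Lambda+u}\,\|A\mu\|.$$

Finally, (3.6) gives $\|A\mu\|^2\le\|A\|\,\mu'A\mu\le CJ(A)^2/(\eta m)$. So the right side is $o(J(A))$. □

Now let $\mathcal B_j=\{b:\|\mu_{jb}\|^2\le\eta m\}$. Until the end of Section 5 we drop $j$ in the calculations, and restrict $z,\mu,\xi,S$ and all sums over $b$ to $\mathcal B_j$. Put

$$\bar p=\sum_bp_b,\qquad \bar U=\sum_bU_b,\qquad R=\|\mu\|^2+\Delta,\qquad S^+=\frac{mS+zz'}{m+1}.$$

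Applying (2.2) with $x=2\ell$ gives

$$\big|\|z\|^2-\bar p\big|\le CR\ \text{ w.h.p.},\qquad |\mu'\xi|+|\mathrm{tr}(S-I)|+|\mathrm{tr}(S^+-I)|=o_p(R). \tag{3.7}$$

Moreover, w.h.p.,

$$w_b^+:=[S_b^+-I]_b\le w_b+v_b/m\le3\eta. \tag{3.8}$$

Lemma 2.2 therefore provides minimizers $I+\widehat B_b$ for $S_b$ and $I+\widehat B_b^+$ for $S_b^+$. We choose them as measurable functions of $S_b$ and $S_b^+$, respectively. Let $\widehat B$ and $\widehat B^+$ be the corresponding block-diagonal matrices.

**Lemma 3.2.** *Assume A1 and A2. Suppose that for every sufficiently small $\eta$, w.h.p.,*

$$\text{Q1}:\ z'\widehat Bz\le C\eta R,\qquad\qquad \text{Q2}:\ z'\widehat B^+z\ge-C\eta R.$$

*Then (3.3) holds.*

*Proof.* The matrix $\frac m{m+1}(I+\widehat B_b^+)$ is a minimizer for $S_b+z_bz_b'/m$. Inserting each of the two minimizers into the other minimization problem gives

$$\frac m{m+1}\,z'(I+\widehat B^+)z\le\bar U\le z'(I+\widehat B)z.$$

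By (3.7) and $p/m=o(\Delta)$, we have $\|z\|^2/m=o_p(R)$. Hence Q1, Q2 and (3.7) give $\big|\bar U-\|\xi\|^2-\|\mu\|^2\big|\le C\eta R$ w.h.p.

By (3.2), $(1-\eta/2)\|\mu\|^2\le\sum_b\Psi_b\le\|\mu\|^2$. Adding the blocks treated in Lemma 3.1, we find that the remainder in (3.3) is at most $C\eta(\Psi_j+\Delta)$ w.h.p. Since $\eta$ is arbitrary, (3.3) follows. □

## 4. Asymptotic Expansion under Normality

In this section we assume

**A3n:** The entries of $E$ are standard normal.

We begin with Q1. The identity $\mathrm{tr}(I+\widehat B)S=\bar p$ of Lemma 2.2 can be written as

$$\mathrm{tr}\widehat B=-\mathrm{tr}(S-I)-\mathrm{tr}\widehat B(S-I). \tag{4.1}$$

The last term is at most $4\sum_bw_b^2$ in absolute value, so $\mathrm{tr}\widehat B=o_p(R)$. Also $\|\widehat B\|\le4w_*$ and $\|\widehat B\|_F\le4w_*\sqrt p$. Since $\xi$ is independent of $S$, we may apply (2.2) conditionally on $S$ with $x=2\ell$. This gives, w.h.p.,

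$$|z'\widehat Bz-\mathrm{tr}\widehat B|\le Cw_*(\|\mu\|^2+\|\mu\|\sqrt\ell+\Delta)=o_p(R),$$

which proves Q1.

In Q2 the matrix $\widehat B^+$ depends on $z$. We shall remove the mean of $z$ by a change of measure, and then use the rotational invariance of a normal sample.

Let $O:n\times(m+1)$ consist of an orthonormal basis of the range of $I-P_{\boldsymbol\omega}$, followed by $a_j$. Let $f$ be the last coordinate vector of $\mathbb R^{m+1}$, and let $E_b$ be the $b$th block of columns of $E$. Put

$$N_b=O'E_b,\qquad Z_b=N_b+f\mu_b',\qquad M_b=\frac{Z_b\widehat B_b^+Z_b'}{m+1}.$$

The $N_b$ are independent standard normal matrices, $Z_b'Z_b=(m+1)S_b^+$, and $Z_b'f=z_b$. The nonzero eigenvalues of $M_b$ are those of $\widehat B_b^+S_b^+$, so they depend on $S_b^+$ only. Furthermore,

$$z'\widehat B^+z=(m+1)\sum_bf'M_bf,\qquad \sum_b\mathrm{tr}M_b=\bar p-\mathrm{tr}S^+=o_p(R). \tag{4.2}$$

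We first bound the $M_b$. With probability at least $1-Ce^{-m}$ for each $(j,b)$, and hence w.h.p.,

$$\|N_b\|^2\le C(m+p_b),\qquad \sup_{D\in\mathcal D_b}\|N_bD\|_F^2\le Cm,\qquad \sup_{D\in\mathcal D_b}\|N_bDN_b'\|\le Cm. \tag{4.3}$$

The first bound is the usual one for a normal matrix. The other two follow from (2.2) and Lemma 2.3 with $x=m$:

- For the second, use the centred form $\mathrm{tr}D^2N_b'N_b-(m+1)$. The set $\{D^2\}$ is a 2-Lipschitz image of $\mathcal D_b$, so it has entropy dimension at most $Ch$.
- For the third, use $o'N_bDN_b'o-\mathrm{tr}D$ with $\|o\|=1$. The set $\{D\otimes oo'\}$ has entropy dimension at most $C(h+m)$, and $|\mathrm{tr}D|\le\sqrt p\le m$.

Since $\|\mu_b\|^2\le m$, (4.3) gives, for all $D\in\mathcal D_b$,

$$\|Z_bDZ_b'\|\le\|N_bDN_b'\|+2\|N_bD\|_F\|\mu_b\|+\|\mu_b\|^2\le Cm,$$

$$\|Z_bDZ_b'\|_F^2\le\|Z_bD\|_F^2\|Z_b\|^2\le Cm(m+p_b).$$

Now $\|\widehat B_b^+\|_F\le4w_b^+\le12\eta$. Thus, w.h.p., $\|M_b\|\le C_1\eta$ for an absolute constant $C_1\ge1$. By (3.5) and (3.8), we also have

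$$\sum_b\|M_b\|_F^2\le C\sum_b\Big(1+\frac{p_b}m\Big)\Big(w_b^2+\frac{h_b^2}{m^2}+\frac{u^2}{m^2}+\frac{\|\mu_b\|^4}{m^2}\Big).$$

The four sums on the right are at most $o_p(\sqrt p)$, $\kappa$, $2pu^2/m^2$ and $\|\mu\|^2(m+p)/m^2$, respectively. The third is $o(u^2/\ell)=o(\Delta)$ by A2. Hence all four are $o_p(R)$. It follows that the event

$$\mathcal G=\Big\{\max_bw_b^+\le\tfrac14,\quad \max_b\|M_b\|\le C_1\eta,\quad \sum_b\|M_b\|_F^2\le\eta^2R\Big\}$$

holds w.h.p. This event is determined by the matrices $S_b^+$.

Let $\Pr_0$ be the law of $(Z_b)_{b\in\mathcal B_j}$ when $\mu$ is replaced by 0, with $\mathcal B_j$ and $R$ held fixed. Under $\Pr_0$, multiplying the $Z_b$ on the left by independent Haar orthogonal matrices preserves their law and the $S_b^+$. Therefore, given the $S_b^+$, the variables $f'M_bf$ are independent. Each has the law of $o'M_bo$, where $M_b$ is held fixed and $o$ is uniform on the unit sphere.

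Put $M_b^0=M_b-(\mathrm{tr}M_b)I/(m+1)$, and write $o=g/\|g\|$ with $g$ standard normal. Then

$$(m+1)o'M_bo-\mathrm{tr}M_b=\mathrm E(g'M_b^0g\mid o).$$

We have $\|M_b^0\|\le2\|M_b\|$ and $\|M_b^0\|_F\le\|M_b\|_F$. For $0<\lambda\le1/(8\|M_b\|)$, Jensen's inequality and the moment generating function of $\chi_1^2$ give

$$\mathrm E\exp\big[-\lambda\{(m+1)o'M_bo-\mathrm{tr}M_b\}\big]\le\mathrm E\exp(-\lambda g'M_b^0g)\le\exp(2\lambda^2\|M_b\|_F^2).$$

Take $\lambda=1/(8C_1\eta)$, and let

$$\mathcal F=\mathcal G\cap\Big\{z'\widehat B^+z-\sum_b\mathrm{tr}M_b\le-4R/\lambda\Big\}.$$

Markov's inequality gives $\Pr_0(\mathcal F)\le\exp(-4R+2\lambda^2\eta^2R)\le e^{-3R}$.

The true law has density $\exp(\mu'z-\|\mu\|^2/2)$ with respect to $\Pr_0$, and this density has second moment $e^{\|\mu\|^2}$. By the Cauchy–Schwarz inequality,

$$\Pr(\mathcal F)\le e^{\|\mu\|^2/2-3R/2}\le e^{-\Delta}=o(1/k).$$

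A union bound over $j$, together with (4.2), proves Q2. Lemma 3.2 now yields the following result.

**Theorem 4.1.** *Under A1, A2 and A3n, the expansion (3.3) holds uniformly in $j=1,\dots,k$.*

## 5. Asymptotic Expansion under Non-normality

Without normality, $z$ and $S$ need not be independent, and rotational invariance is lost. We use instead the independence of the blocks, and assume

**A3g:** $L^2h^3=o(mp\ell)$ and $\ell^2=O(m)$.

The identity (4.1) also holds for the pair $(\widehat B^+,S^+)$. Combining it with $z'Bz=\mathrm{tr}B+\mathrm{tr}B(zz'-I)$ and Lemma 2.2, we get

$$|z'\widehat Bz|\le|\mathrm{tr}(S-I)|+4\sum_bw_b(w_b+v_b),$$

$$|z'\widehat B^+z|\le|\mathrm{tr}(S^+-I)|+4\sum_bw_b^+(w_b^++v_b).$$

Insert $w_b^+\le w_b+v_b/m$, $v_b\le y_b+2\|\mu_b\|^2$ and $\|\mu_b\|^2\le\eta m$. By (3.5) and (3.7), w.h.p. both right sides are at most

$$C\eta R+C\Big(\sum_bw_b^2\Big)^{1/2}\Big(\sum_by_b^2\Big)^{1/2}+\frac Cm\sum_by_b^2. \tag{5.1}$$

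For fixed $j$ the $y_b$ are independent, because they depend on different columns of $E$. Since $\Pr(\chi_1^2>x)\ge e^{-x}/C$, (3.4) shows that they are stochastically dominated by $C(h+g_b^2)$, where $g=(g_1,\dots,g_L)'$ is standard normal. The norm $\|g\|_4=(\sum_bg_b^4)^{1/4}$ is 1-Lipschitz and has mean at most $(3L)^{1/4}$. It therefore exceeds $(3L)^{1/4}+2\sqrt\ell$ with probability at most $k^{-2}$. Hence, w.h.p.,

$$\Big(\sum_by_b^2\Big)^{1/2}\le C(h\sqrt L+\ell).$$

The sum of $w_b^2$ over all $L$ blocks is $O_p(\min\{Lh,p\sqrt h\}/m)$. The last two terms of (5.1) are thus

$$O_p\bigg(\frac{Lh^{3/2}}{\sqrt m}+\Delta\Big(\frac{\ell\sqrt h}m\Big)^{1/2}+\frac{Lh^2+\ell^2}m\bigg),$$

which is $o_p(\Delta)$ by A3g and $h=o(m)$. This proves Q1 and Q2, and Lemma 3.2 gives the next theorem.

**Theorem 5.1.** *Under A1, A2 and A3g, the expansion (3.3) holds uniformly in $j=1,\dots,k$.*

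## 6. Asymptotic Consistency under a General Covariance Structure

We parametrize the penalty by $\tau$, where

$$d=\frac nm\Big(1+2\tau\sqrt{\frac\ell p}\Big),\qquad\text{equivalently}\qquad t=p+2\tau\Delta.$$

Put $\Psi_*=\min_{j\in\boldsymbol j_*}\Psi_j$ and

$$\alpha_0=\sqrt{\frac{\log(k-s)}\ell},\qquad \alpha_1=\sqrt{\frac{\log s}\ell},\qquad \nu^2=\max_j\Big\{1+\frac{\mathrm Ee_{11}^4-3}2\sum_{i=1}^na_{ij}^4\Big\},$$

where $a_{ij}$ is the $i$th entry of $a_j$. The factor $\nu\ge0$ is bounded. It equals 1 under normality, and tends to 1 whenever $\max_{i,j}|a_{ij}|\to0$.

The $p$ coordinates of $\xi_j$ are i.i.d. and sub-Gaussian, and their squares have variance at most $2\nu^2$. Hence, for $|\lambda|\le1/C$,

$$\log\mathrm E\exp\{\lambda(\|\xi_j\|^2-p)\}\le p(\nu^2\lambda^2+C|\lambda|^3).$$

Fix $\epsilon>0$ and put $\nu'=\nu+\epsilon$. For bounded $x>0$, take $\lambda=\pm x\sqrt{\ell/p}/\nu'$, which tends to 0. We obtain

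$$\Pr\{\pm(\|\xi_j\|^2-p)>2\nu'x\Delta\}\le k^{-x^2+o(1)}.$$

Taking $x=(\log|J|/\ell)^{1/2}+\epsilon$ and using a union bound, we find that for any nonempty nonrandom $J\subset\boldsymbol\omega$ and either sign,

$$\max_{j\in J}\frac{\pm(\|\xi_j\|^2-p)}{2\Delta}\le\nu\sqrt{\frac{\log|J|}\ell}+o_p(1). \tag{6.1}$$

Since $\Psi_j=0$ for $j\notin\boldsymbol j_*$, (3.3) and (6.1) give

$$\max_{j\notin\boldsymbol j_*}U_j\le p+2\Delta\{\nu\alpha_0+o_p(1)\},\qquad \min_{j\in\boldsymbol j_*}U_j\ge p-2\Delta\{\nu\alpha_1+o_p(1)\}+\{1-o_p(1)\}\Psi_*.$$

Comparing these bounds with $t$ in (3.1), we obtain the following theorem.

**Theorem 6.1.** *Assume A1, A2, and either A3n or A3g. The KOO method is consistent if, for some fixed $\varepsilon\in(0,1)$ and all large $n$,*

$$\tau\ge\nu\alpha_0+\varepsilon,\qquad (1-\varepsilon)\Psi_*\ge2(\tau+\nu\alpha_1+\varepsilon)\Delta.$$

If $\tau$ is bounded, then (3.2) and $\Delta=o(m)$ allow us to replace $\Psi_j$ by $\delta_j^2$. The structure then disappears from the conditions, and (1.3) is a special case.

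**Corollary 6.1.** *Assume A1, A2, and either A3n or A3g. The KOO method is consistent if $\tau$ is bounded and, for some fixed $\varepsilon>0$ and all large $n$,*

$$\tau\ge\nu\alpha_0+\varepsilon,\qquad \min_{j\in\boldsymbol j_*}\delta_j^2\ge2(\tau+\nu\alpha_1+\varepsilon)\Delta.$$

Under normality we can locate the critical penalties for each design. Define

$$t_0=\mathrm E\max_{j\notin\boldsymbol j_*}\|\xi_j\|^2,\qquad t_1=\mathrm E\min_{j\in\boldsymbol j_*}(\|\xi_j\|^2+\Psi_j).$$

The square root $G$ of either random variable is a 1-Lipschitz function of $E$. Thus $\mathrm{Var}\,G\le1$ and $\mathrm E|G^2-\mathrm EG^2|\le2(\mathrm EG^2)^{1/2}+1$. By (2.2), $t_0\le Cp$, and clearly $t_1\le p+\Psi_*$. So the two variables equal $t_0+o_p(\Delta)$ and $t_1+o_p(\Delta+\Psi_*)$.

By (2.2), w.h.p. the quantity $V_j=\|\xi_j\|^2-p+\Psi_j+C\Delta$ lies between $\Psi_j+\Delta$ and $\Psi_j+2C\Delta$, for a suitable $C$. Hence (3.3) says that $U_j-p+C\Delta=\{1+o_p(1)\}V_j$ uniformly in $j$. Taking extrema gives

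$$\max_{j\notin\boldsymbol j_*}U_j=t_0+o_p(\Delta),\qquad \min_{j\in\boldsymbol j_*}U_j=t_1+o_p(\Delta+\Psi_*). \tag{6.2}$$

Suppose further that $X'X$ is diagonal, so that the $\xi_j$ are independent. Since $\ell=o(p)$, the moderate deviation principle (Dembo and Zeitouni (1998, Theorem 3.7.1)) gives

$$\Pr\{\pm(\chi_p^2-p)>2x\Delta\}=k^{-x^2+o(1)}$$

for fixed $x>0$. Pass to a subsequence on which $\log|J|/\ell\to\alpha^2$. If $0<x<\alpha$, independence shows that some $j\in J$ exceeds this level with probability tending to one. If $\alpha=0$, we use the fact that a single $\|\xi_j\|^2-p$ is $o_p(\Delta)$. Therefore

$$\text{equality holds in (6.1), with }\nu=1,\text{ for normal errors and diagonal }X'X. \tag{6.3}$$

Relations (3.1), (6.2) and (6.3) prove the next theorem.

**Theorem 6.2.** *Assume A1, A2 and A3n, and fix $\varepsilon>0$. For any sequence of designs, with $t=dpm/n$, the following hold.*

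*(1) If $t_0+\varepsilon\Delta\le t\le t_1-\varepsilon(\Delta+\Psi_*)$, then $\Pr(\widehat{\boldsymbol j}=\boldsymbol j_*)\to1$.*

*(2) If $t\le t_0-\varepsilon\Delta$ or $t\ge t_1+\varepsilon(\Delta+\Psi_*)$, then $\Pr(\widehat{\boldsymbol j}=\boldsymbol j_*)\to0$.*

*When $X'X$ is diagonal, $t_0=p+2\alpha_0\Delta+o(\Delta)$. If in addition $\Psi_j=\Psi_*$ for all $j\in\boldsymbol j_*$, then $t_1=p+\Psi_*-2\alpha_1\Delta+o(\Delta)$.*

We now compare these results with Theorems 4.1, 5.1 and 6.1 of Fujikoshi and Sakurai (2022). In their framework $m\asymp p\asymp n$ and $k\to\infty$, so A2 and A3g hold for all four structures in the table of Section 2. Direct minimization gives

$$\begin{aligned}
\text{ICSS}:&\quad\Psi_j=mp\log\{1+\delta_j^2/(mp)\},\\
\text{ICSD}:&\quad\Psi_j=m\textstyle\sum_{b=1}^p\log(1+\mu_{jb}^2/m),\\
\text{UCS}:&\quad\Psi_j=m(p-1)\log[1+\delta_{1j}^2/\{m(p-1)\}]+m\log(1+\delta_{2j}^2/m).
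\end{aligned}$$

Here $\delta_{1j}^2$ and $\delta_{2j}^2$ are the contributions to $\delta_j^2$ from the components of $\theta_j$ orthogonal and parallel to $\mathbf 1$.

Their signal assumptions make $\Psi_*$ of order $np$. For $d\asymp n^a$ with $0<a<1$, we have $\tau\to\infty$ and $\tau\Delta=o(np)$. Our Theorem 6.1 therefore contains their three results and extends them to sub-Gaussian errors. We have read their condition $d=O(n^a)$ as an exact order, as their proofs do. Their stated lower bound on $d$ alone allows $\tau\to0$, and Theorem 6.2 shows that the method can then fail.

## 7. Sharpness of the Conditions

We first show that no other rule improves on the signal boundary of Corollary 6.1 under normality. The reduction to ordered norms is that of Butucea et al. (2023, Theorem 5), who also give conditions for group selection with known noise covariance.

Let $X'X$ be diagonal, and let $\Sigma_*$ and $s$ be known. Then $z_1,\dots,z_k$ are sufficient and independent, with $z_j\sim N_p(\mu_j,I)$. Choose $\boldsymbol j_*$ uniformly among the sets of size $s$. Choose the nonzero $\mu_j$ independently and uniformly on the sphere of radius $\delta$, where $\delta^2=2\beta\Delta$ and $\beta$ is bounded.

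The likelihood ratio of a true variable against a null variable is an increasing function of $\|z_j\|$. Hence the rule with the largest average success probability selects the $s$ largest norms. Since $\max_j|\mu_j'\xi_j|=O_p(\delta\sqrt\ell)=o_p(\Delta)$, (6.3) gives

$$\min_{j\in\boldsymbol j_*}\|z_j\|^2-\max_{j\notin\boldsymbol j_*}\|z_j\|^2=2\Delta\{\beta-\alpha_0-\alpha_1+o_p(1)\}.$$

The worst-case success probability of a rule is at most its average, so we have the following theorem.

**Theorem 7.1.** *Let the errors be normal, $X'X$ diagonal, $1\le s\le k-1$, $k\to\infty$ and $\ell=o(p)$. Suppose that $0<\delta^2\le2(\alpha_0+\alpha_1-\varepsilon)\Delta$ for a fixed $\varepsilon>0$. Consider all $\Theta$ with exactly $s$ nonzero rows, each having $\delta_j=\delta$. For every selection rule, even one that uses $\Sigma_*$ and $s$, the infimum over these $\Theta$ of the probability of selecting $\boldsymbol j_*$ tends to zero.*

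We next examine A2. Its last requirement reduces to $h+\ell=o(m)$ when $p=O(m)$, and to $\ell(m+p)=o(m^2)$ when $h$ is bounded. In both examples below the errors are normal, $\Gamma=I$, $k=m$, $\boldsymbol j_*=\{1\}$ and $\mu_1=(\delta,0,\dots,0)'$ with $\delta^2=2\beta\Delta$. The constants $\tau$ and $\beta$ satisfy $1<\tau<\beta$, so the two inequalities of Corollary 6.1 hold. We write $z=z_1$, with coordinates $z^{(i)}$.

For the first example, let $p=m$, $0<c_0<1$ and $N=\lfloor c_0m\rfloor$. Choose $\gamma>1$ with $\gamma^{-1}-1+\log\gamma<c_0$, and take $\beta<\gamma\tau$. Let $L=1$, and let $\mathcal C$ be the union of the two families

$$\{\sigma^2I\},\qquad \{\mathrm{diag}(\gamma\sigma^2,\sigma_2^2,\dots,\sigma_{N+1}^2,\sigma^2,\dots,\sigma^2)\}.$$

By Lemma 2.1, $h\le N+2$.

The minimum of $\mathrm{tr}AS-\log|A|$ over the first family is $p+p\log(\mathrm{tr}S/p)=\mathrm{tr}S+o_p(1)$. In the second family, the choice $\sigma^2=1$, $\sigma_i^2=S_{ii}$ gives the value

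$$\mathrm{tr}S+(\gamma^{-1}-1)S_{11}+\log\gamma-\sum_{i=2}^{N+1}(S_{ii}-1-\log S_{ii}).$$

The $S_{ii}$ are independent $\chi_m^2/m$ variables, so the last sum tends to $c_0$ in probability. With probability tending to one, the minimizer therefore belongs to the second family. It is

$$\widehat A=\mathrm{diag}(\gamma\widehat\sigma^2,S_{22},\dots,S_{N+1,N+1},\widehat\sigma^2,\dots,\widehat\sigma^2)^{-1},$$

where

$$\widehat\sigma^2=\frac{S_{11}/\gamma+\sum_{i>N+1}S_{ii}}{p-N}=1+O_p(1/m).$$

Thus $\mathrm{tr}\widehat A=p+O_p(1)$ and $\|\widehat A\|=O_p(1)$. Since $z$ is independent of $S$,

$$U_1\le z'\widehat Az=p+2\Delta\{\beta/\gamma+o_p(1)\}.$$

This is below $t$ with probability tending to one.

For the second example, take ICSD with $\Delta/m\to c_0>0$. Choose $\beta>\tau$ so close to $\tau$ that $\log(1+2\beta c_0)<2\tau c_0$. We have

$$U_1\le m\log\Big\{1+\frac{(z^{(1)})^2}{mS_{11}}\Big\}+\sum_{i=2}^p\frac{(z^{(i)})^2}{S_{ii}}.$$

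The first term equals $m\{\log(1+2\beta c_0)+o_p(1)\}$. The sum has mean $(p-1)m/(m-2)=p+o(\Delta)$ and variance $O(p)$. Again $U_1<t$ with probability tending to one. The two examples prove the following theorem.

**Theorem 7.2.** *For every $c_0\in(0,1)$, the conclusion of Corollary 6.1 can fail under normality in each of these cases:*

*(1) $p=k=m$, $L=1$ and $h\le c_0m+2$;*

*(2) the structure is ICSD, $k=m$ and $p\log k/m^2\to c_0^2$.*

*In both cases A1 and the conditions on $\tau$ and $\delta_j$ hold, but the true variable is missed with probability tending to one.*

## 8. Concluding Remarks

Under A1, A2 and normality, the KOO method attains, for orthogonal designs, the same signal boundary as the best rule that knows the covariance matrix. For every design, Theorem 6.2 identifies the consistent penalties up to a negligible margin. The penalty in (1.3) depends only on $n$, $p$, $k$ and the chosen $\varepsilon$, so the same choice serves for all admissible structures. In the framework of Fujikoshi and Sakurai (2022), our results settle their question on AUTO, and settle their question on non-normality for errors of the form (1.1) with sub-Gaussian entries.

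Several cases remain outside our results. An unrestricted covariance matrix with $p\asymp n$ violates A2, and there the results of Bai et al. (2018, 2025) apply under only four moments. Our necessary conditions assume normality, and we do not claim that A3g or the requirement $hp=o(m^2)$ is sharp. Finally, Theorem 7.1 concerns orthogonal designs. For correlated designs, a rule that does not rely on the full model may need weaker signals.
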